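# A Closer Look at Training Prototypical Networks without a Query Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out (LOO) meta-training dispenses with the query set. For prototypical networks, its known guarantee concerns the cross-entropy loss and deteriorates exponentially with the scale of the embedding, although the predictions do not depend on that scale. This paper asks which distances allow a prototypical network to be meta-trained for *classification accuracy* from support sets alone. For $\ell_p$ distances, the answer is exactly those with $p$ an even integer. Among all continuous distances that are sums over coordinate differences, it is exactly the polynomial ones. In the polynomial case, we propose an extrapolated LOO strategy whose inner-task gap with $N$ shots is $O(1/\sqrt N)$, uniformly over embeddings, dimensions, numbers of classes and task distributions. Ordinary LOO can have a gap arbitrarily close to $1$. In the non-polynomial case, for every $N$, there are problems that one task with one query solves, while no meta-algorithm does appreciably better than chance from any number of support sets. The positive result rests on a sharp bound on the relative sensitivity of low-degree polynomials.

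## 1 Introduction

A prototypical network [2] embeds the support set of a task, averages the embeddings within each class, and assigns a new point to the nearest average. The embedding is usually learned by support/query (S/Q) training [3], which scores it on additional labeled points from each task. Chen et al. [1] pointed out that this score is unbiased, so its generalization bound has no term for the inner-task sample size. They also proposed LOO training, which uses only the support set and pays an *inner-task gap* for it. For prototypical networks with cross-entropy loss, $m$ support samples and distances bounded by $B$, they bound this gap by $O(1/m)$, with a constant that grows exponentially in $B$.

Few-shot classifiers, however, are judged by accuracy. Rescaling an embedding changes $B$ at will and changes no prediction, so a bound that depends on $B$ does not control the gap in accuracy. This raises the question of whether the query set can be omitted when accuracy is the goal and the embedding is unrestricted.

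We show that the answer depends on an algebraic property of the distance. For the Euclidean distance, and for $\ell_4,\ell_6,\dots$, the cost of omitting the query set vanishes as the number of shots $N$ grows. For $\ell_1$, $\ell_3$, $\ell_{2.01}$ or $\ell_\infty$, its worst-case cost is the whole difference between perfect and random classification, for every $N\ge2$.

The **reason for the dichotomy** is the following. Once one support point plays the query, its class has $N-1$ points left, while the test-time distance involves $N$. A polynomial distance of degree $p$ lets at most $p$ support points interact at a time. We use this to extrapolate the $N$-shot distance from $N-1$ points, and prove that the extrapolated and true distances rarely fall on different sides of any threshold. A non-polynomial distance lets the query and all $N$ support points interact. The network can then detect a pattern in $N+1$ points that leaves no trace in any $N$ of them.

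We call the resulting strategy extrapolated leave-one-out (XLOO) training. Table 1 compares it with the others.

**Table 1:** Worst-case behavior over embeddings and task distributions, for classification error.

| Strategy | Data set | Distance | Worst case |
|---|---|---|---|
| S/Q | Support and query | Any | Gap $0$ |
| LOO | Support | Euclidean | Gap arbitrarily close to $1$ |
| XLOO | Support | Euclidean | Gap $\Theta(1/\sqrt N)$ |
| XLOO | Support | $\ell_p$, $p$ even | Gap $O_p(1/\sqrt N)$ |
| Any | Support | Any other $\ell_p$ | Chance-level accuracy |

## 2 Related Work

Stability yields generalization bounds for single tasks [4] and for meta-learning [5, 1]. Distribution-free LOO bounds for classification error are classical for nearest-neighbor and potential-function rules [6, 7]. Section 6 shows that class-balanced LOO has no such two-sided bound for the nearest-prototype rule.

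The value of a query set has been studied for linear meta-learning [8] and, empirically, for prototypical networks [9]. Cao et al. [10] analyze the effect of the shot number under a Gaussian model of the embeddings. Chan and Hall [11] correct the expected squared distance to a sample centroid. We show that correcting the expectation is not enough. Li and Yang [12] study a recalibration problem in which the observed labels do not identify the Bayes rule, and sample amplification [13] asks when extra samples can be synthesized for a given family of distributions. Our positive result restricts the learner and leaves the distributions arbitrary.

Our lower bound uses Shamir's secret sharing [14], together with a construction that makes a prototypical network verify shares. The special role of polynomials and of even exponents has precedents in universal approximation [15] and in the theory of $L_p$ isometries [16].

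Our upper bound builds on the Gotsman–Linial problem. Kane [17] obtained the correct exponent by comparing a polynomial with its derivatives. Kabanets, Kane and Lu [18] showed that randomly restricted polynomials are concentrated, with polylogarithmic losses. The asymptotic conjecture, which concerns sign changes, was proved in [19]. See [20] for the related Littlewood–Offord problem. We need to control relative changes of value, and we do so without logarithmic losses. The proof uses the random partition idea of Peres [21] and the link between sensitivity tails and random restrictions in Chang et al. [22]. It also removes the logarithmic factors from their tail bound.

## 3 Preliminaries

**Episodes.** We use the $K$-way $N$-shot protocol with $K,N\ge2$. A task $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)\sim\tau$ consists of $K$ distributions on an input space $\mathcal X$. Its support set $S=(S_1,\dots,S_K)$ has independent parts $S_k\sim\mathcal D_k^N$. A query has a uniform label $y\in[K]$ and an independent input $x\sim\mathcal D_y$. A meta-algorithm $\mathbf A$ is *query-free* if its meta-sample $\mathbf S$ contains only the support sets of $n$ independent tasks.

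**Prototypical networks.** An embedding $\phi$ maps $\mathcal X$ to a real space of any finite dimension. The prototypes and distances are
$$c_k=\frac1N\sum_{z\in S_k}\phi(z),\qquad d_k=d(\phi(x),c_k).$$
The network predicts a class with the smallest $d_k$, breaking ties uniformly. We do not require $d$ to be a metric.

We say that $d$ has *degree $p$* if $d(u,\cdot)$ is a polynomial of degree at most $p$ for every $u$. We call $d$ *additive* if $d(u,c)=\sum_j\rho(u_j-c_j)$ for a continuous $\rho:\mathbb R\to\mathbb R$. For finite $p$, the $\ell_p$ distance gives the same predictions as $\rho(t)=|t|^p$, which is a polynomial exactly when $p$ is an even integer.

**Loss.** We allow any measurable loss $l(d_1,\dots,d_K;y)\in[0,M]$ that is nondecreasing in $d_y\in\mathbb R$. We write $l(d_y)$ when the other arguments are fixed. Examples are the classification error, with $M=1$, and clipped cross-entropy at any temperature. The transfer error $\mathcal R(\phi,\tau)$ is the expected loss over a new task, support set and query.

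The outer-task gap is handled by the following known result.

**Theorem 1** ([4, Theorem 12], with tasks as examples; cf. [1]). *Let $\hat L(\phi,S)\in[0,M]$ be a per-task loss, and let $\hat{\mathcal R}$ be its average over $\mathbf S$. Let $\mathbf A$ be deterministic and symmetric in the tasks. Suppose it has uniform stability $\beta$, meaning that deleting a task from $\mathbf S$ never changes $\hat L(\mathbf A(\mathbf S),S)$ by more than $\beta$. Then, with probability at least $1-\delta$,*
$$\mathbb E_S\hat L(\mathbf A(\mathbf S),S)\le\hat{\mathcal R}(\mathbf A(\mathbf S),\mathbf S)+\epsilon(n,\beta),\qquad \epsilon(n,\beta)=2\beta+(4n\beta+M)\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

## 4 Generalization Bound of Prototypical Networks with XLOO Training

In this section $d$ has degree $p\ge1$, and $N\ge p+1$.

**XLOO training strategy.** For a point $x$ and a list $T=(z_1,\dots,z_{N-1})$, define
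$$\hat d(x,T)=(p+1)\sum_{J\subseteq[p]}\frac{(-1)^{|J|}}{|J|+1}\;d\Big(\phi(x),\ \frac1N\sum_{i\in[N-1]\setminus J}\phi(z_i)\Big).\tag{1}$$
Each support point takes its turn as the query. Its distance to its own class is computed by (1) from the remaining $N-1$ points of that class. Its distances to the other classes use their full prototypes. Let $\hat L_{xloo}(\phi,S)$ be the average of these $KN$ losses, and let $\hat{\mathcal R}_{xloo}(\phi,\mathbf S)$ be the average over tasks. The negative coefficients act inside the loss, so both averages lie in $[0,M]$.

For the squared Euclidean distance, expanding (1) gives
$$\hat d(x,T)=\Big\|\phi(x)-\frac1N\Big(\sum_{i=1}^{N-1}\phi(z_i)+\frac{\phi(z_1)+\phi(z_2)}2\Big)\Big\|^2-\frac{3}{4N^2}\|\phi(z_1)-\phi(z_2)\|^2.\tag{2}$$
Thus the missing point is replaced by the midpoint of two others, and a small correction is subtracted.

### 4.1 Relative Sensitivity of Polynomials

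For $v\in\{\pm1\}^r$, let $v^i$ be $v$ with coordinate $i$ flipped. For $Q:\{\pm1\}^r\to\mathbb R$, put
$$s_\eta(v)=\#\{i:\ |Q(v^i)-Q(v)|>\eta|Q(v)|\}.$$

**Theorem 2** (Relative sensitivity). *There are constants $A_p=2^{O(p^2)}$ such that, for every $r\ge1$, every $\eta\in(0,1]$ and every $Q$ of degree at most $p$, a uniform $v$ satisfies*
$$\mathbb E\,s_\eta(v)\le A_p\sqrt r/\eta.$$

The polynomial $Q=\sum_iv_i$ shows that the dependence on $r$ and $\eta$ is optimal for $\eta\ge1/\sqrt r$. The proof is in Appendix A.

### 4.2 Stability of the Extrapolated Distance

The next result takes the place of the hypothesis stability bound in [1].

**Theorem 3** (Scale-free stability). *Let $C_p=8^{p+1}p^2(p+1)A_p$. Fix an embedding, a query $(x,y)$ and the support points of the classes other than $y$. Draw $z_1,\dots,z_N$ i.i.d. from any distribution. Let $d_y$ be the distance from $\phi(x)$ to their prototype, and let $\hat d_y=\hat d(x,(z_1,\dots,z_{N-1}))$. Then*
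$$\mathbb E\,|l(\hat d_y)-l(d_y)|\le MC_p/\sqrt N.$$

The proof, in Appendix B, writes $\hat d_y$ as an affine combination of true $N$-shot distances on samples that differ in at most $p$ points from the original one. It then applies Theorem 2.

### 4.3 Main Bound

**Theorem 4** (Generalization bound with XLOO training). *For every $\phi$ and $\tau$,*
$$\big|\mathcal R(\phi,\tau)-\mathbb E_S\hat L_{xloo}(\phi,S)\big|\le MC_p/\sqrt N.\tag{3}$$
*Consequently, each of the following holds with probability at least $1-\delta$.*

*(i) If $\mathbf A$ satisfies the conditions of Theorem 1 for $\hat L_{xloo}$, then*
$$\mathcal R(\mathbf A(\mathbf S),\tau)\le\hat{\mathcal R}_{xloo}(\mathbf A(\mathbf S),\mathbf S)+\epsilon(n,\beta)+MC_p/\sqrt N.$$

*(ii) If $\hat\phi$ minimizes $\hat{\mathcal R}_{xloo}$ over a finite class $\Phi$, then*
$$\mathcal R(\hat\phi,\tau)\le\min_{\phi\in\Phi}\mathcal R(\phi,\tau)+M\sqrt{\frac{2\ln(2|\Phi|/\delta)}n}+\frac{2MC_p}{\sqrt N}.$$

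*Proof.* Consider a left-out point of class $y$, the rest of its class, and the other classes. Their joint law is that of a fresh query of class $y$, the first $N-1$ support points of that class, and the other classes. Averaging Theorem 3 therefore gives (3). Part (i) follows from Theorem 1. Part (ii) follows from Hoeffding's inequality and a union bound. ∎

**Remark.** The analysis in [1] draws $m$ support samples with i.i.d. uniform labels, and (3) extends to that model. Condition on the class sizes $N_k$, use $N_y$ in place of $N$ in (1), and weight the classes equally. Give training loss $0$ to classes with $N_y\le p$, and put empty classes at distance $+\infty$. Theorem 3 does not involve the sizes of the other classes. Since $\mathbb E(N_y+1)^{-1}\le K/(m+1)$, the gap is at most
$$M\,\mathbb E\min\{1,C_p/\sqrt{N_y}\}\le MC_p\sqrt{2K/(m+1)}.$$

## 5 Non-Polynomial Distances

From here on, the loss is the classification error. The next result applies to all query-free meta-algorithms, including those that output something other than a prototypical network.

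**Theorem 5** (One query versus any number of support sets). *Let $d$ be additive with $\rho$ not a polynomial, or let $d$ be the $\ell_\infty$ distance. For all $K,N\ge2$ and $\varepsilon>0$, there are a finite input space and finitely many pairs $(\tau_a,\phi_a)$ with the following properties.*

*(i) For every $a$, $\mathcal R(\phi_a,\tau_a)\le\varepsilon$. Given one task from $\tau_a$ with one query, $\phi_a$ is the unique minimizer of the S/Q error among these embeddings with probability at least $1-\varepsilon$.*

*(ii) For every $n$ and every randomized query-free meta-algorithm $\mathbf A$, some $a$ satisfies*
$$\mathbb E\,\mathcal R(\mathbf A(\mathbf S),\tau_a)\ge1-1/K-\varepsilon.$$

See Appendix C for the proof. To state the two directions together, define the *price of omitting the query set* as
$$\Pi_N(d)=\sup_{\mathcal X,\Phi}\ \inf_{n,\mathbf A}\ \sup_\tau\Big[\mathbb E\,\mathcal R(\mathbf A(\mathbf S),\tau)-\min_{\phi\in\Phi}\mathcal R(\phi,\tau)\Big].$$
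Here $\Phi$ ranges over finite classes of embeddings and $\mathbf A$ over query-free meta-algorithms.

**Theorem 6** (Dichotomy). *Let $d$ be additive.*

- *If $\rho$ is a polynomial of degree at most $p$, with $p\ge1$, then $\Pi_N(d)\le2C_p/\sqrt N$ for all $N>p$.*
- *Otherwise, $\Pi_N(d)=1-1/K$ for all $N\ge2$. The same holds for $\ell_\infty$.*

*In particular, for $1\le p\le\infty$, $\Pi_N(\ell_p)\to0$ if and only if $p$ is an even integer.*

*Proof.* For the first claim, take $\delta=1/n$ and let $n\to\infty$ in Theorem 4(ii). For the second, Theorem 5 gives $\Pi_N\ge1-1/K-2\varepsilon$ for every $\varepsilon>0$, and random guessing gives $\Pi_N\le1-1/K$. ∎

## 6 Examples

We compare the strategies on exactly solvable tasks, all with the squared Euclidean distance and $N\ge3$.

### 6.1 Failure of LOO and of Its Simple Repairs

**LOO can reverse the truth.** Let $\mathcal D_k$ be uniform on $\{k\}\times[q]$. Using standard basis vectors, put $\phi(k,t)=(\gamma e_k,e_{k,t})$ with $0<2\gamma^2<1/(N(N-1))$. As $q\to\infty$, all sampled points are distinct with probability tending to $1$. On that event,
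$$\underbrace{1+\tfrac1N}_{\text{own class at test time}}<\underbrace{1+\tfrac1N+2\gamma^2}_{\text{other classes}}<\underbrace{1+\tfrac1{N-1}}_{\text{own class under LOO}}.$$
The transfer error tends to $0$ and the LOO error tends to $1$. LOO training therefore prefers the constant embedding, whose error is $1-1/K$. Formula (2) returns exactly $1+1/N$.

**Simple repairs also fail.** One could drop a point from every class. Alternatively, in the spirit of [11], one could subtract $\hat\sigma^2/(N(N-1))$ from the own-class LOO distance, where $\hat\sigma^2$ is the unbiased sample variance of the $N-1$ remaining points. The second repair makes that distance unbiased for its $N$-shot counterpart.

Take $K=2$ and the identity embedding on $\mathbb R$. Class 1 takes the value $N$ with probability $1/N$ and is $0$ otherwise. Class 2 is the point $-t$, where $1<t^2<N/(N-1)$. Class 2 queries are always classified correctly, and class 1 queries equal $0$ with probability tending to $1$.

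At test time, the query $0$ is misclassified exactly when its class has at least two nonzero support points. This has limiting probability $1-2/e$. If $j\ge1$ of the $N-1$ remaining points are nonzero, then $\hat\sigma^2\le jN^2/(N-1)$. Even the corrected LOO distance is then at least
$$\frac{j^2N^2-jN}{(N-1)^2}\ge\frac N{N-1}>t^2.$$
So LOO and both repairs misclassify this query with limiting probability $1-1/e$. All three have a gap tending to $1/(2e)$.

### 6.2 Tightness of the Rate

Take $K=2$ and the identity embedding on $\mathbb R^2$. Class 1 is uniform on $\{(0,0),(1,0)\}$. Class 2 is a single point at Euclidean distance $\theta/N$ from both, where $\theta\in\{j+\frac14,j+\frac34\}$ and $j=\lceil N/2\rceil$. Class 2 queries incur no loss, at test time or under XLOO.

For a class 1 query, let $Y\sim\mathrm{Bin}(N,\frac12)$ count the class 1 support points that differ from it. For both values of $\theta$, an error occurs exactly when $Y>j$. With probability $\Theta(1/\sqrt N)$, the first $N-1$ points contribute exactly $j$, and the loss is then a fair coin given those points. Hence *no* replacement for (1) improves the rate in Theorem 3.

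Next, suppose that exactly one of $z_1,z_2$ and exactly $j-1$ of $z_3,\dots,z_{N-1}$ differ from the query. This also has probability $\Theta(1/\sqrt N)$. By (2), $N^2\hat d=(j+\frac12)^2-\frac34$, which lies strictly between the two values of $\theta^2$. The two tasks have equal transfer errors, but their expected XLOO errors differ by $\Omega(1/\sqrt N)$. Hence the rate in (3) is tight for XLOO.

## 7 Conclusion

Among additive distances, prototypical networks can be meta-trained for accuracy without a query set, at a vanishing worst-case cost, exactly when the distance is polynomial. In the Euclidean case, the correction (2) to LOO training suffices.

The results have three limits. The constants $C_p$ are very large, so Theorem 4 gives a rate and no useful numerical bound at common shot numbers. The embeddings in Theorem 5 have dimension at least exponential in $N$. Finally, although $1/\sqrt N$ is the exact order of the XLOO gap in the Euclidean case, we do not know whether another query-free strategy makes $\Pi_N$ decay faster.

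## A Proof of Theorem 2

Throughout, $v$ is uniform on $\{\pm1\}^r$ unless it is fixed, and $v^T$ is $v$ with the coordinates in $T$ flipped.

The first lemma is due to [19]. Because that result is recent, we include a short proof, for which we claim no novelty.

**Lemma 1** ([19]). *If $P$ has degree at most $p$, then $I:=\mathbb E\,\#\{i:P(v)P(v^i)<0\}\le8p\sqrt r$.*

*Proof.* After adding a small constant, we may assume that $P$ has no zeros. Give functions on the cube the standard inner product, and let
$$V_k=\{\sqrt{|P|}\,a:\deg a\le k\},\qquad V_{-1}=\{0\}.$$
Let $E_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$, which has rank $\binom rk$. Put $G=\sum_k(k-r/2)E_k$. For a matrix $X$, write $\|X\|^2=2^{-r}\sum_{v,w}X_{vw}^2$. Let $\mu_j$ be the part of $\|G\|^2$ contributed by pairs at Hamming distance $j$. Then $\sum_j\mu_j=r/4$.

The operator $Z_j$ of multiplication by $v_j$ is symmetric and maps $V_k$ into $V_{k+1}$. Hence $E_kZ_jE_l=0$ for $|k-l|>1$. With the unitary $U=e^{\mathrm i\pi G/2}$, comparing blocks gives
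$$GZ_j-Z_jG=\frac{UZ_jU^*-U^*Z_jU}{2\mathrm i}.$$
This commutator therefore has operator norm at most $1$. Its entries are $G_{vw}(w_j-v_j)$, so $|G_{vw}|\le\frac12$ for $v\ne w$. Summing $\|GZ_j-Z_jG\|^2\le1$ over coordinates gives $\sum_jj\mu_j\le r/4$. It follows that $\sum_{j\ge2}\mu_j\le\mu_0$, and so $\mu_1\ge r/4-2\mu_0$.

Let $D$ be multiplication by $h(v)=\operatorname{sgn}(P(v))\prod_iv_i$. The full parity is orthogonal to all polynomials of degree below $r$, so $E_kDE_l=0$ when $k+l+p<r$. The numbers $\|E_kDE_l\|^2$ define a joint law for $(k,l)$ with both marginals $\mathrm{Bin}(r,\frac12)$. Under this law,
$$\Lambda:=\|GD+DG\|^2=\mathbb E(k+l-r)^2.$$
Put $a=k-\frac r2+\frac p2$ and $b=\frac r2-l-\frac p2$. Then $a\ge b$ almost surely, so $(a-b)^2\le2(a|a|-b|b|)$. If $\xi$ is a centered $\mathrm{Bin}(r,\frac12)$ variable, then
$$\Lambda+p^2=\mathbb E(a-b)^2\le4\,\mathbb E\int_{-p/2}^{p/2}|\xi+t|\,dt\le2p\sqrt r+p^2.$$

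The entries of $GD+DG$ are $G_{vw}(h(v)+h(w))$. We have $h(v)=h(w)$ on the diagonal and on the edges where $P$ changes sign. If $\mu'$ is the part of $\mu_1$ on those edges, then $\Lambda\ge4(\mu_0+\mu')$. The remaining edges have $G_{vw}^2\le\frac14$, so
$$\frac{r-I}4\ge\mu_1-\mu'\ge\frac r4-\frac\Lambda2.$$
Thus $I\le2\Lambda\le4p\sqrt r$. ∎

Let $\Gamma_p(r,\eta)$ be the supremum of $\mathbb E s_\eta$ over polynomials of degree at most $p$ in $r$ variables. Clearly $\Gamma_0=0$. Fix $p\ge1$ and such a polynomial $Q$, and write $s=s_\eta$. Define
$$H_j=Q|_{v_j=1}-Q|_{v_j=-1},\qquad B(v)=\{j:|H_j(v)|>\eta|Q(v)|\}.$$
Then $\deg H_j\le p-1$ and $s(v)=|B(v)|$. The next lemma controls large values of $s$ through polynomials of lower degree.

**Lemma 2.** $\mathbb E[s(s-1)]\le2r\big(\Gamma_{p-1}(r,\eta/4)+56p\sqrt r/\eta\big)$.

*Proof.* Let $\mathcal U=\{u\in\frac12\mathbb Z:|u|\le1/\eta+\frac12\}$, so that $|\mathcal U|\le7/\eta$. Order each pair of distinct elements of $B(v)$ as $(i,j)$ with $|H_i(v)|\ge|H_j(v)|>0$. We claim that at least one of the following holds:

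(a) $|H_j(v^i)-H_j(v)|>\frac\eta4|H_j(v)|$;

(b) for some $u\in\mathcal U$, the polynomial $Q-uH_j$ has strictly opposite signs at $v$ and $v^i$.

Suppose that (a) fails. Then $H=H_j(v)$ and $H'=H_j(v^i)$ have the same nonzero sign, and $|H'|\le\frac54|H|$. Put $\lambda=Q(v)/H$ and $\lambda'=Q(v^i)/H'$. Since $|\lambda|<1/\eta$,
$$|\lambda'-\lambda|\,|H'|=\big|Q(v^i)-Q(v)-\lambda(H'-H)\big|\ge\tfrac34|H|.$$
Hence $|\lambda'-\lambda|\ge\frac35$. The first multiple of $\frac12$ strictly beyond $\lambda$, in the direction of $\lambda'$, belongs to $\mathcal U$ and lies strictly between $\lambda$ and $\lambda'$. This gives (b).

For fixed $j$, the expected number of $i$ satisfying (a) is at most $\Gamma_{p-1}(r,\eta/4)$. By Lemma 1, the expected number satisfying (b) is at most $(7/\eta)\,8p\sqrt r$. Summing over $j$ bounds $\mathbb E\binom s2$. ∎

Smaller values of $s$ are controlled through cubes of lower dimension.

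**Lemma 3.** *Let $\eta'=\eta/(p2^{p+2})$. For every integer $k\ge2p$,*
$$\mathbb P(s\ge k)\le36\cdot4^pp^2\,\Gamma_p(k,\eta')/k.$$

*Proof.* Give each coordinate $i$ an independent uniform color $\chi(i)\in[k]$. For $J\subseteq[k]$, let $T_J=\chi^{-1}(J)$. Call a set $T$ *far* for $v$ if
$$|Q(v^T)-Q(v)|>2^{-p-1}\eta|Q(v)|.$$
For $1\le a\le p$, let $f_a(v)$ be the probability that $T_J$ is far for $v$, where $|J|=a$.

*Upper bound on average.* For a fixed coloring and a fixed $w$, the map $\omega\mapsto Q((w_i\omega_{\chi(i)})_i)$ has degree at most $p$ on $\{\pm1\}^k$. Average over $w$ and use the symmetry of the colors. This shows that flipping a given color at a uniform point changes $Q$ by more than $\eta'|Q|$ with probability at most $\Gamma_p(k,\eta')/k$.

Now flip the colors in $J$ one at a time. Every intermediate point is uniform and independent of the coloring. If no step has relative change above $\eta'$, the total change is at most
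$$((1+\eta')^p-1)|Q(v)|\le2p\eta'|Q(v)|=2^{-p-1}\eta|Q(v)|.$$
Therefore
$$\mathbb E\sum_{a=1}^pf_a(v)\le p^2\,\Gamma_p(k,\eta')/k.\tag{4}$$

*Lower bound when $s(v)\ge k$.* Fix such a $v$, and choose $i$ uniformly from $B(v)$, independently of the coloring. With probability at least $\frac12$, we have $i\notin T_{[p]}$. Since $\deg H_i<p$,
$$\sum_{J\subseteq[p]}(-1)^{|J|}H_i(v^{T_J})=0.$$
Some nonempty $J\subseteq[p]$ therefore has $|H_i(v^{T_J})|>2^{-p}\eta|Q(v)|$. If $i\notin T_{[p]}$, it follows that $T_J$ or $T_J\cup\{i\}$ is far.

For a fixed nonempty $J$, put $\theta=|J|/k$. Every set $T$ satisfies
$$\mathbb P(i\notin T_J,\ T_J\cup\{i\}=T)=\mathbb P(T_J=T)\,\frac{(1-\theta)|T\cap B(v)|}{\theta s(v)}.$$
Under the law of $T_J$, the last factor has second moment at most $1+1/(\theta s(v))\le2$. By Cauchy–Schwarz, the probability that $i\notin T_J$ and $T_J\cup\{i\}$ is far is at most $\sqrt{2f_{|J|}(v)}$. A union bound over $J$ now gives
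$$\tfrac12\le3\cdot2^p\sqrt{\max_af_a(v)}.$$
Thus $\sum_af_a(v)\ge1/(36\cdot4^p)$ whenever $s(v)\ge k$. Markov's inequality and (4) finish the proof. ∎

*Proof of Theorem 2.* Set $A_0=0$ and, for $p\ge1$,
$$L_p=144p^38^p,\qquad b_p=8A_{p-1}+112p+1,\qquad A_p=4p+32L_p^2b_p.$$
Then $A_p=2^{O(p^2)}$. We use induction on $p$ and, within it, strong induction on $r$, for all $\eta\in(0,1]$ at once.

Lemma 2 and $s\le r$ give $\mathbb Es^2\le b_pr^{3/2}/\eta$. Lemma 3 gives
$$\mathbb P(s\ge k)\le\frac{L_pA_p}{\eta\sqrt k}\qquad(2p\le k<r).\tag{5}$$
Let $\kappa=1/(16L_p^2)$. Using $\sum_{1\le k\le t}k^{-1/2}\le2\sqrt t$, we obtain
$$\mathbb Es\le\sum_{1\le k\le\kappa r}\mathbb P(s\ge k)+\frac{\mathbb Es^2}{\kappa r}\le\Big(2p+\frac{A_p}2+16L_p^2b_p\Big)\frac{\sqrt r}\eta=\frac{A_p\sqrt r}\eta.\qquad∎$$

**Remark.** Once Theorem 2 is proved, (5) holds for all $k\ge2p$. If $Q$ has no zeros, every sign change is counted by $s_1$. The pointwise sensitivity of a degree-$p$ threshold function is thus at least $k$ with probability $O_p(k^{-1/2})$. Theorem 1.2 of [22] gives this bound with an extra power of $\log k$.

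## B Proof of Theorem 3

**Step 1: an identity.** Draw additional independent points $z_{N+1},\dots,z_{N+p}$ from the same distribution. Put
$$\mathcal I=[p]\cup\{N,\dots,N+p\},\qquad \mathcal I_0=\{p+1,\dots,N-1\}.$$
For $W\subseteq\mathcal I$, and for $U\subseteq\mathcal I$ with $|U|=p$, define
$$F(W)=d\Big(\phi(x),\frac1N\sum_{i\in\mathcal I_0\cup W}\phi(z_i)\Big),\qquad h(U)=(p+1)\sum_{J\subseteq U}\frac{(-1)^{|J|}}{|J|+1}F(U\setminus J).$$
Then $\hat d_y=h([p])$ and $d_y=F(W_0)$, where $W_0=[p]\cup\{N\}$. Whenever $|W|=p+1$, the value $F(W)$ is a distance to the prototype of $N$ i.i.d. points.

The function $F$ has degree at most $p$ in the indicator vector of its argument. For $|W|=p+1$, we therefore have $\sum_{J\subseteq W}(-1)^{|J|}F(W\setminus J)=0$. Each nonempty $J\subseteq W$ has $|J|$ choices of a distinguished element, so
$$\frac1{p+1}\sum_{w\in W}h(W\setminus\{w\})=\sum_{\emptyset\ne J\subseteq W}(-1)^{|J|-1}F(W\setminus J)=F(W).\tag{6}$$

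For $0\le j\le p$, let $F_j$ be the average of $F(W)$ over the $(p+1)$-subsets of $\mathcal I$ that meet $[p]$ in $j$ elements. Define $h_j$ in the same way for $p$-subsets, and put $h_{-1}=0$. Averaging (6) gives $(p+1)F_j=jh_{j-1}+(p+1-j)h_j$, or equivalently
$$\binom{p+1}jF_j=\binom p{j-1}h_{j-1}+\binom pjh_j.$$
The alternating sum telescopes to
$$\hat d_y=h_p=\sum_{j=0}^p(-1)^{p-j}\binom{p+1}jF_j.$$
These coefficients sum to $1$, and their absolute values sum to less than $2^{p+1}$. Hence
$$|\hat d_y-d_y|\le2^{p+1}\max_{|W|=p+1}|F(W)-F(W_0)|.\tag{7}$$

**Step 2: replacing one point.** Fix $t\in\mathbb R$ and $\eta\in(0,1]$. Draw $N$ independent pairs $(z_i^{+},z_i^{-})$ of i.i.d. points, and let a uniform $v\in\{\pm1\}^N$ select one point from each pair. Given the pairs, the selected prototype is affine in $v$. Its distance from $\phi(x)$, minus $t$, is thus a polynomial of degree at most $p$ in $v$.

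Apply Theorem 2 and average over the pairs. Flipping $v_i$ replaces the $i$th point by an independent copy, and all $N$ coordinates contribute equally. So for any two $(p+1)$-subsets $W,W'$ of $\mathcal I$ that differ by one swap,
$$\mathbb P\big(|F(W')-F(W)|>\eta|F(W)-t|\big)\le\frac{A_p}{\eta\sqrt N}.\tag{8}$$

**Step 3: one threshold.** Take $\eta=1/(p2^{p+3})$. The number of ordered pairs in (8) is $\binom{2p+1}{p+1}p(p+1)\le4^pp(p+1)$. With probability at least $1-C_p/\sqrt N$, none of the events in (8) occurs.

Every $W$ is at most $p$ swaps from $W_0$. When none of these events occurs,
$$|F(W)-F(W_0)|\le((1+\eta)^p-1)|d_y-t|\le2^{-p-2}|d_y-t|.$$
By (7), $|\hat d_y-d_y|\le\frac12|d_y-t|$. With the convention $\operatorname{sgn}0=0$, we conclude that
$$\mathbb P\big(\operatorname{sgn}(\hat d_y-t)\ne\operatorname{sgn}(d_y-t)\big)\le C_p/\sqrt N.\tag{9}$$

**Step 4: the loss.** For each $u\in[0,M]$, the set $\{t:l(t)>u\}$ is empty, all of $\mathbb R$, or an open or closed half-line. By (9), it contains exactly one of $\hat d_y$ and $d_y$ with probability at most $C_p/\sqrt N$. Integrating over $u$ proves the theorem. ∎

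## C Proof of Theorem 5

We first show that the distance to a prototype can recognize any property of $N+1$ points.

**Lemma 4.** *Let $d$ be as in Theorem 5 and let $N\ge2$. Let $\mathcal F$ be a family of $(N+1)$-subsets of a finite set $\mathcal X$. There are an embedding $\phi$ and a number $\alpha$ such that, for all distinct $x,z_1,\dots,z_N\in\mathcal X$,*
$$d\Big(\phi(x),\frac1N\sum_i\phi(z_i)\Big)\ \begin{cases}<\alpha&\text{if }\{x,z_1,\dots,z_N\}\in\mathcal F,\\=\alpha&\text{otherwise.}\end{cases}$$

*Proof.* Suppose first that $d$ is additive. For $b\in\mathbb R^{N+1}$ and $h\in\mathbb R$, put
$$\Psi(b)=\sum_{j=0}^N\rho\Big(b_j-\frac1N\sum_{i\ne j}b_i\Big),\qquad \kappa(b,h)=\sum_{\omega\in\{0,1\}^{N+1}}(-1)^{|\omega|}\Psi(b+h\omega).$$

*Some $\kappa(b,h)$ is nonzero.* Suppose not. Write $\Delta_hf(t)=f(t+h)-f(t)$ and $f_h=\Delta_h\Delta_{-h/N}^N\rho$. If $\sum_jb_j=0$, then
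$$\kappa(b,h)=(-1)^{N+1}\sum_jf_h\big((1+1/N)b_j\big).$$
Thus $\sum_jf_h(t_j)=0$ whenever $\sum_jt_j=0$. Taking all $t_j=0$ gives $f_h(0)=0$. Taking $(t,t',-t-t',0,\dots,0)$ then shows that $f_h$ is odd and additive. Being continuous, it is linear.

Therefore $\Delta_h^3\Delta_{-h/N}^N\rho=0$ for every $h$. The same identity holds for the convolution of $\rho$ with any smooth, compactly supported function. Dividing by $h^{N+3}$ and letting $h\to0$ shows that each such convolution is a polynomial of degree at most $N+2$. Since $\rho$ is a locally uniform limit of these convolutions, it is a polynomial too. This is a contradiction.

*The embedding.* Fix $b,h$ with $\kappa=\kappa(b,h)\ne0$. For each ordered tuple $\pi=(\pi_0,\dots,\pi_N)$ of distinct points and each $\omega\in\{0,1\}^{N+1}$, let $g_{\pi,\omega}$ equal $b_i+h\omega_i$ at $\pi_i$ and $0$ elsewhere. Put $\sigma(\pi)=-\operatorname{sgn}\kappa$ if the points of $\pi$ form a member of $\mathcal F$, and $\sigma(\pi)=\operatorname{sgn}\kappa$ otherwise. The coordinates of $\phi$ are the functions $g_{\pi,\omega}$ with $(-1)^{|\omega|}=\sigma(\pi)$.

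Fix distinct $x,z_1,\dots,z_N$, and write $e(\pi,\omega)=\rho\big(g_{\pi,\omega}(x)-\frac1N\sum_ig_{\pi,\omega}(z_i)\big)$. The distance equals
$$\frac12\sum_{\pi,\omega}e(\pi,\omega)+\frac12\sum_\pi\sigma(\pi)\sum_\omega(-1)^{|\omega|}e(\pi,\omega).$$
By symmetry under permutations of $\mathcal X$, the first term is a constant $\alpha_0$. If some $\pi_i$ lies outside $\{x,z_1,\dots,z_N\}$, then $e(\pi,\omega)$ does not depend on $\omega_i$, and the inner alternating sum vanishes.

The remaining tuples are the orderings of $\{x,z_1,\dots,z_N\}$. For each position, $N!$ of them put $x$ there, so their inner sums add up to $N!\,\kappa$. The distance is therefore $\alpha_0-N!|\kappa|/2$ on $\mathcal F$ and $\alpha:=\alpha_0+N!|\kappa|/2$ off $\mathcal F$.

*The case of $\ell_\infty$.* Start with a zero coordinate. Add one coordinate for each pair $(x',T')$ with $|T'|=N$, $x'\notin T'$ and $T'\cup\{x'\}\notin\mathcal F$. It equals $1$ at $x'$, $-1$ on $T'$, and $0$ elsewhere. In this coordinate, the absolute difference between query and prototype is $2$ if $x=x'$ and $\{z_1,\dots,z_N\}=T'$. Otherwise it is at most $2-1/N$. Take $\alpha=2$. ∎

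*Proof of Theorem 5.* We may assume $\varepsilon<1$. Choose a prime $q\ge\big(\binom{KN+1}2+K\big)/\varepsilon$, and let $\mathcal X=\mathbb F_q^2$. For $a\in\mathbb F_q$, let $\mathcal P_a$ be the set of polynomials over $\mathbb F_q$ of degree at most $N$ whose coefficient of $t^N$ is $a$.

A task from $\tau_a$ draws $P_1,\dots,P_K$ independently and uniformly from $\mathcal P_a$. Class $k$ is uniform on the graph $\{(t,P_k(t)):t\in\mathbb F_q\}$. Let $\mathcal F_a$ consist of the $(N+1)$-subsets of graphs of members of $\mathcal P_a$. Let $\phi_a$ be the embedding that Lemma 4 gives for $\mathcal F_a$.

We use two standard consequences of interpolation:

- For fixed $a$, a uniform member of $\mathcal P_a$ has independent uniform values at any $N$ or fewer distinct abscissas.
- If $a$ is also uniform, the same holds at any $N+1$ or fewer distinct abscissas.

*(i)* The $KN+1$ abscissas of a support set and a query are distinct except with probability at most $\binom{KN+1}2/q$. Condition on distinct abscissas. The set $S_y\cup\{x\}$ belongs to $\mathcal F_a$, and to no other $\mathcal F_{a'}$, by uniqueness of interpolation. For $k\ne y$, the ordinates in $S_k$ are uniform and independent of $x$. The interpolant of $S_k\cup\{x\}$ then has a uniform coefficient of $t^N$, so this set belongs to $\mathcal F_a$ with probability $1/q$.

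Hence, with probability at least $1-\varepsilon$, the abscissas are distinct and class $y$ is the unique nearest class under $\phi_a$. On the same event, under any $\phi_{a'}$ with $a'\ne a$, class $y$ is at the largest possible distance, so the loss is at least $1-1/K$. Both assertions follow.

*(ii)* Draw $a$ uniformly. By the first interpolation fact, the law of $\mathbf S$ does not depend on $a$. Thus $\mathbf S$ is independent of the pair consisting of $a$ and the test episode.

With probability at least $1-KN/q\ge1-\varepsilon$, the abscissa of the test query differs from all abscissas in the test support set. Condition on any such abscissas, which are independent of $y$. Apply the second interpolation fact to class $y$ and the first to the other classes. Whatever $y$ is, the query ordinate and the support ordinates at the distinct abscissas of each class are all independent and uniform.

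Everything the learner sees is therefore conditionally independent of $y$, and it errs with conditional probability $1-1/K$. Averaged over $a$, its expected transfer error is at least $(1-\varepsilon)(1-1/K)\ge1-1/K-\varepsilon$. Some $a$ attains at least this average. ∎
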